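\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rk}{rank_+}
\DeclareMathOperator{\viol}{viol}

\title{Integer programs with nearly totally unimodular matrices:\\
lower bounds on extended formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aprile et al.\ gave a polynomial-time algorithm for integer programs whose matrix has all subdeterminants bounded by a constant $\Delta$ and is the transpose of a network matrix, up to a constant number of rows and columns. They proposed network matrices as the next case. We show that in both cases a single extra row limits how far such an algorithm can be strengthened to a small linear program.

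For the transpose of a network matrix plus one row, and every sufficiently large $\Delta$, we construct programs with arbitrarily many variables $n$ whose integer hulls have extension complexity $n^{\Omega(\Delta)}$. So the class of Aprile et al.\ has no extended formulations of size $f(\Delta)\,n^{O(1)}$.

For a network matrix plus one row, we construct $0/1$ programs with $\Delta=2$ and extension complexity $2^{\Omega(n/\log^2 n)}$, close to the trivial upper bound $2^n$. Every polynomial-size mixed-integer formulation of these programs has $\Omega(n/\log^3 n)$ integer variables. All bounds are unconditional. They concern the size of formulations and not running time.
\end{abstract}

\section{Introduction}

Total unimodularity makes an integer program easy for a polyhedral reason: the linear relaxation already equals the convex hull of the integer solutions. It is natural to ask how much of this survives when the subdeterminants are merely bounded. Consider
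\begin{equation}\label{IP}
\max\{p^\intercal x : Mx\le b,\ x\in\Z^n\},\tag{IP}
\end{equation}
with $M$ and $b$ integer. The matrix $M$ is \emph{totally $\Delta$-modular} if none of its square submatrices has a determinant exceeding $\Delta$ in absolute value. For $\Delta=2$, Artmann, Weismantel \& Zenklusen~\cite{AWZ} solve \eqref{IP} in strongly polynomial time.

Aprile, Fiorini, Joret, Kober, Seweryn, Weltge \& Yuditsky~\cite{AFJ} study totally $\Delta$-modular matrices that are \emph{nearly totally unimodular}, meaning that deleting a constant number of rows and columns leaves a totally unimodular matrix $A$. For each constant $\Delta$ they solve the \emph{cographic case}, where $A$ is the transpose of a network matrix, in polynomial time. The degree of their polynomial depends on $\Delta$. They leave open the \emph{graphic case}, where $A$ is a network matrix.

Their algorithm starts with a proximity step, which depends on the objective. It then uses enumeration, linear programs over totally unimodular matrices, and dynamic programming. These last three tools often lead to small linear descriptions~\cite{Bal,MRC}. One may therefore hope for a stronger result: one small linear program that works for all objectives.

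To make this precise, recall that the \emph{integer hull} of \eqref{IP} is the convex hull of its solutions. An \emph{extended formulation} of a polyhedron $P$ is a polyhedron that has $P$ as an affine image. The \emph{extension complexity} $\xc(P)$ is the least number of inequalities in an extended formulation, equations being free.

Polynomial upper bounds are known for stable set polytopes of graphs without two disjoint odd cycles~\cite{CFHW} and for integer hulls of strictly $\Delta$-modular cographic cones~\cite{PWX}. The closest lower bounds build on the theorem of Rothvoss~\cite{Rot} on the matching polytope. Cevallos, Weltge \& Zenklusen~\cite{CWZ} give programs with extension complexity $2^{\Omega(\sqrt n)}$ whose $n\times n$ subdeterminants are at most $2$. Jia, Svensson \& Yuan~\cite{JSY} prove the same bound for bipartite perfect matchings with an odd number of red edges, where $n$ counts edges. This problem also has a formulation with full-size subdeterminants at most $2$, see~\cite{NNZ}. Neither result bounds the smaller subdeterminants. In~\cite{JSY}, for instance, one alternating cycle can change the number of red edges by an unbounded amount, which is exactly what the hypothesis of~\cite{AFJ} forbids.

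\subsection{Main contribution}

Our first result lies inside the class solved in~\cite{AFJ}. It shows that, for linear programs, the exponent has to grow at least linearly with $\Delta$.

\begin{theorem}\label{thm:cographic}
There is a constant $c>0$ such that the following holds for every sufficiently large $\Delta$ and infinitely many $n$. There is an instance of \eqref{IP} with $n$ variables, $O(n)$ constraints and $\|b\|_\infty\le 12$, in which $M$ is totally $\Delta$-modular and is the transpose of a network matrix plus one row, and whose integer hull is a polytope of extension complexity at least $n^{c\Delta}$.
\end{theorem}

In the graphic case, polynomial size fails already at $\Delta=2$.

\begin{theorem}\label{thm:graphic}
For infinitely many $n$, there is an instance of \eqref{IP} with $n$ variables and $O(n)$ constraints, in which $M$ is totally $2$-modular and is a network matrix plus one row, and whose integer hull is a $0/1$ polytope of extension complexity $2^{\Omega(n/\log^2 n)}$.
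\end{theorem}

With $\Delta=1$, or without the extra row, the linear relaxation would be exact. Moreover, every $0/1$ polytope has extension complexity at most $2^n$. So only the factor $\log^2 n$ leaves room for improvement. Allowing a few integer variables does not help either. A \emph{mixed-integer formulation} of $P$ is a polyhedron, some of whose coordinates are required to be integer, such that $P$ is the convex hull of an affine image of the resulting set.

\begin{corollary}\label{cor:mixed}
There is a constant $c>0$ such that, for large $n$, every mixed-integer formulation of the polytope in Theorem~\ref{thm:graphic} with at most $2^{cn/\log^2 n}$ inequalities has at least $cn/\log^3 n$ integer variables.
\end{corollary}

The corresponding bound in~\cite{CWZ}, where only the $n\times n$ subdeterminants are restricted, is $\Omega(\sqrt n/\log n)$. None of our results bounds the running time of algorithms. Also, Theorem~\ref{thm:cographic} does not exclude polynomial-size formulations in the cographic case for each fixed $\Delta$.

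\subsection{Approach}

In both constructions, the extra row forces certain sums of slacks to be odd, and hence at least $1$. We show that these valid inequalities have a slack matrix of large nonnegative rank. The main difficulty is to obtain a rich family of inequalities while every circuit has small weight.

In the cographic case, we work with potentials on a graph drawn in a surface of genus $O(\Delta)$. An inequality selects one of $m$ positions in each of $\Theta(\Delta)$ disks. Its slack, plus one, counts the violated constraints of a parity system on the potentials at these positions. This suggests the method of Chan, Lee, Raghavendra \& Steurer~\cite{CLRS}, which approximates the factors of a slack matrix by functions of few variables. However, we control the slack only when the inequality and the point agree on a long list of labels, and such pairs do not form a submatrix. We therefore prove a lifting result for this partially specified matrix.

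In the graphic case, all weighted arcs lie in small gadgets attached to one vertex, so a cycle meets at most two gadgets. The lower bound follows the scheme of Rothvoss~\cite{Rot}: hide a few violations in a random partition, and count how often a rank-one term can be used. We phrase it in terms of information, as Braun \& Pokutta~\cite{BP} did for matchings. The new ingredient is a gadget in which two violations can be cancelled either by the inequality or by the point, with the two outcomes joined by five moves that create no slack. As in G\"o\"os, Jain \& Watson~\cite{GJW}, routing through a sparse graph gives a nearly linear exponent.

\section{Overview}

We describe each instance by two-sided constraints with a totally unimodular matrix, and one equation $w^\intercal x=0$. The extra row of $M$ is the inequality $w^\intercal x\le 0$. The solutions satisfying the equation span a face $P$ of the integer hull. Adding the equation to a linear or mixed-integer formulation of the hull gives one of $P$, so it suffices to prove the lower bounds for $P$.

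\subsection{Subdeterminants and factorizations}

Appending signed unit rows and signed copies of rows preserves network matrices and their transposes, see~\cite[Chapter~19]{Sch}. It also preserves total $\Delta$-modularity. We may thus ignore such rows when applying the next lemma. A \emph{circuit} of a matrix is a nonzero integer kernel vector with minimal support and coprime entries.

\begin{lemma}[{\cite[Lemma~3]{AFJ}}]\label{lem:circuits}
Let $A$ be totally unimodular, $w$ an integer vector and $\Delta\ge1$. Appending the row $w^\intercal$ to $A$ gives a totally $\Delta$-modular matrix if and only if $|w^\intercal x|\le\Delta$ for all circuits $(x,x')$ of $[A\ \ I]$.
\end{lemma}

The \emph{nonnegative rank} $\rk(S)$ is the least $r$ such that $S(\alpha,\beta)=\sum_{t=1}^r A_t(\alpha)B_t(\beta)$ for nonnegative functions $A_t,B_t$.

\begin{lemma}[\cite{Yan,BFPS}]\label{lem:yan}
Consider finitely many points $y_\beta$ of a polyhedron $K$ and finitely many affine functions $f_\alpha$ that are nonnegative on $K$. Then the matrix $(f_\alpha(y_\beta))$ has nonnegative rank at most $\xc(K)+1$.
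\end{lemma}

Entropy $\Ent$ and mutual information are taken with natural logarithms. We use Pinsker's inequality: the $\ell_1$-distance of two distributions is at most the square root of twice their relative entropy.

\subsection{Parity systems, tables and views}\label{sec:views}

Let $H$ be a connected cubic graph on $s$ vertices. Let $\chi_v=1$ for one vertex $v$ and $\chi_v=0$ for the others. The set of \emph{states} of $v$ is
\[
Z_v:=\{z\in\{0,1\}^5 : z_2=z_4,\ z_1-z_2+z_3-z_4+z_5=\chi_v\}.
\]
Assign the coordinates $1,3,5$ to the three edges at $v$. Then states correspond bijectively to choices of three bits, one per edge, with sum $\chi_v$ modulo $2$. For $z\in Z:=\prod_v Z_v$, let $\viol(z)$ be the number of edges that receive different bits from their two ends. This number is odd, because $\sum_v\chi_v=1$.

Let $\Gamma:=\{-1,0,1\}^7$ and $m\ge2$. A \emph{table} is a sequence $(L_1,\dots,L_m,U_1,\dots,U_m)\in\Gamma^{2m}$. We give the last two coordinates of its entries a second name: $\Pi_0:=\Pi_{4m+1}:=0$, and
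\[
(\Pi_{4p-3},\Pi_{4p-2},\Pi_{4p-1},\Pi_{4p}):=(U_p(6),L_p(6),U_p(7),L_p(7))\qquad(p\in[m]).
\]
A \emph{view} consists of a \emph{position} $p\in[m]$ and values for $L_1,\dots,L_{p-1}$ and $U_{p+1},\dots,U_m$. A table \emph{agrees} with a view and a state $z\in Z_v$ if it has these values and
\begin{equation}\label{eq:agree}
L_p(i)=U_p(i)=z_i\quad(i\in[5]),\qquad
\Pi_{4p-4+i}=\sum_{j=1}^i(-1)^{j+1}z_j\quad(i\in[4]).
\end{equation}
These sums lie in $\{-1,0,1\}$. Indeed, since $z_2=z_4$, a violation would require $(z_1,\dots,z_4)$ to be $(1,0,1,0)$ or $(0,1,0,1)$, and neither extends to a state. Thus \eqref{eq:agree} prescribes one element $(L_p,U_p)\in\Gamma^2$.

We take one view and one table for each vertex of $H$, and denote the resulting tuples by $\alpha$ and $\beta$. We say that $\beta$ agrees with $(\alpha,z)$, where $z\in Z$, if this holds at every vertex.

\begin{proposition}\label{prop:embed}
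For all $H$ and $m$ as above, there is a bounded instance of \eqref{IP} with $m\le n=O(sm^2)$ variables, $O(n)$ constraints and $\|b\|_\infty\le12$, in which $M$ is totally $4s$-modular and is the transpose of a network matrix plus one row. Its face $P$ has points $y_\beta$ and valid inequalities $f_\alpha\ge1$ such that $f_\alpha(y_\beta)=O(sm)$ always, and $f_\alpha(y_\beta)=\viol(z)$ whenever $\beta$ agrees with $(\alpha,z)$.
\end{proposition}

There is a constant $\eta\in(0,1]$ such that, for each large even $s$, some cubic graph $H$ on $s$ vertices has $|\delta(X)|\ge\eta|X|$ for all vertex sets $X$ with $|X|\le s/2$, see~\cite{Bol}. We call such a graph an \emph{expander}.

\begin{proposition}\label{prop:lift}
Let $H$ be an expander with $d:=\lfloor\eta s/5\rfloor\ge2$, and let $m$ be large in terms of $H$. Let $S$ be a matrix with entries in $[0,\kappa]$ such that $S(\alpha,\beta)=\viol(z)-1$ whenever $\beta$ agrees with $(\alpha,z)$. Then $\kappa\cdot\rk(S)\ge c_H\,m^{(d+1)/4}$, where $c_H>0$ depends only on $H$.
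\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:cographic}]
Take an expander with $s=2\lfloor\Delta/8\rfloor$ vertices. For large $\Delta$ we have $d\ge8$. Apply Proposition~\ref{prop:lift} and Lemma~\ref{lem:yan} to $S(\alpha,\beta)=f_\alpha(y_\beta)-1$, with $\kappa=O(sm)$. For all large $m$ we get $\xc(P)\ge m^{d/4-1}\ge m^{d/8}$ and $n\le m^3$. Hence $\xc(P)\ge n^{d/24}$, and $d=\Omega(\Delta)$.
\end{proof}

\subsection{Outline}

Sections~\ref{sec:embed} and~\ref{sec:lift} prove Propositions~\ref{prop:embed} and~\ref{prop:lift}. Section~\ref{sec:graphic} is independent of them and proves Theorem~\ref{thm:graphic} and Corollary~\ref{cor:mixed}. Section~\ref{sec:discussion} collects open questions.

\section{Construction for the cographic case}\label{sec:embed}

\subsection{The graph}

We first build a graph $G_0$. For each $v\in V(H)$, take a rectangle $D_v$. On its bottom side, place \emph{roots} $r_1,\dots,r_{4m+1}$ from left to right and join consecutive roots by edges. On its top side, place \emph{exits} $e_{i,p}$, for $(i,p)\in[5]\times[m]$, from left to right in lexicographic order. The \emph{track} $(i,p)$ is the straight segment from $r_{4p-4+i}$ to $e_{i,p}$. The five tracks with a given $p$ are disjoint. Perturb the exits so that no three tracks share an interior point, and put a vertex on each crossing. Each track is now a path of $G_0$.

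The exits $e_{i,1},\dots,e_{i,m}$ form \emph{gate} $i$ of $v$. Pair gate $2$ of $v$ with gate $4$ of $v$. Gates $1,3,5$ correspond to the edges at $v$, and we pair the two gates that correspond to the same edge of $H$.

For each of the $5s/2$ pairs, add a \emph{grid} with vertex set $\{0,\dots,m\}^2\setminus\{(0,0)\}$. Identify $(p,0)$ with the $p$th exit of the first gate, and $(0,p)$ with the $p$th exit of the second gate. For all $p,p'\in[m]$, the grid has a triangle on $(p,p')$, $(p,p'-1)$ and $(p-1,p')$. The edge between the last two vertices is a \emph{diagonal}. The grid can be drawn without crossings in a band glued to the rectangles along the two gates. This completes the connected graph $G_0$.

Orient $G_0$ arbitrarily. To obtain $G$, replace each edge $e=(a,a')$ by nine $a$--$a'$ paths of length two, with middle vertices $x_{e,\lambda}$ for $\lambda\in\{-4,\dots,4\}$.

\subsection{The integer program}

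Choose signs $\sigma_v\in\{\pm1\}$ with $\sum_v\sigma_v=0$, which is possible as $s$ is even. Give the root $r_j$ of $D_v$ the weight $w(r_j):=\sigma_v(-1)^{j+1}$, and all other vertices weight $0$. The weights sum to zero. Consider the potentials $y\in\Z^{V(G)}$ that satisfy $w^\intercal y=0$ and
\begin{equation}\label{eq:potential}
0\le y(x_{e,\lambda})-y(a)\le8,\qquad
0\le y(x_{e,\lambda})-y(a')-\lambda\le8
\end{equation}
for all $e=(a,a')$ and $\lambda$. We identify potentials that differ by a constant, and take as variables the differences of $y$ along a spanning tree of $G$. In these variables, \eqref{eq:potential} is a bounded system whose matrix is the transpose of a network matrix. It has the size and right-hand sides claimed in Proposition~\ref{prop:embed}.

The circuits in Lemma~\ref{lem:circuits} now correspond to the minimal cuts of $G$. Their weights are $\pm w(X)$, where $X$ is a \emph{docset}, that is, $X$ and its complement induce nonempty connected subgraphs; see~\cite[Section~5]{AFJ}. So the next lemma shows that $M$ is totally $4s$-modular. Its proof adapts the $K_{3,t}$ argument of~\cite{AFJ}.

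\begin{lemma}
Every docset $X$ of $G$ satisfies $|w(X)|\le4s$.
\end{lemma}

\begin{proof}
Let $t$ be the number of pairs of consecutive roots separated by $X$, summed over all rectangles. The roots in $X$ form at most $t/2+s$ runs of consecutive roots, each of weight $0$ or $\pm1$. So it suffices to show $t\le5s+2$.

Take a new disk containing a new vertex $o$, and join it by a band to the bottom side of each $D_v$. For each separated pair, draw in the corresponding band a new vertex adjacent to $o$ and to the two roots. This requires no crossings. We now have $s+1$ disks and $7s/2$ bands, forming a surface with boundary of Euler characteristic $1-5s/2$. Capping its boundary gives a closed surface of Euler genus $g\le5s/2$, in which the enlarged graph is embedded. Contracting $X$ and $V(G)\setminus X$ yields a $K_{3,t}$-minor. By Euler's formula, $t\le2g+2\le5s+2$.
\end{proof}

\subsection{Points and inequalities}

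Given tables $\beta$, define $y=y_\beta$ on $D_v$ from the table of $v$:
\begin{align*}
y(r_j)&:=(-1)^{j+1}(\Pi_j-\Pi_{j-1}),\qquad y(e_{i,p}):=L_p(i),\\
y(a)&:=L_p(i)+U_{p'}(i')\quad\text{if $a$ is the crossing of tracks $(i,p)$ and $(i',p')$, where $p<p'$.}
\end{align*}
In each grid, put $y(p,p'):=y(p,0)+y(0,p')$ for $p,p'\in[m]$. All these values lie in $[-2,2]$. Finally, let $y(x_{e,\lambda}):=\max\{y(a),y(a')+\lambda\}$. Then \eqref{eq:potential} holds. The weighted sum of the roots of $D_v$ telescopes to $\sigma_v(\Pi_{4m+1}-\Pi_0)=0$, so $y_\beta\in P$.

The function $g_{e,\lambda}(y):=2y(x_{e,\lambda})-y(a)-y(a')-\lambda$ is nonnegative on $P$, and
\[
g_{e,\lambda}(y_\beta)=|y_\beta(a)-y_\beta(a')-\lambda|\le8.
\]
Given views $\alpha$, let $F\subseteq E(G_0)$ consist of the following edges:
\begin{enumerate}
\item[(i)] in a rectangle with position $p$, the edges $r_{2j-1}r_{2j}$ with $2j\le4p-4$ and the edges $r_{2j}r_{2j+1}$ with $2j\ge4p+2$;
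\item[(ii)] in the same rectangle, the five tracks $(i,p)$;
\item[(iii)] in a grid whose gates lie in rectangles with positions $p$ and $p'$, the path
\[
(p,0),(p,1),\dots,(p,p'-1),(p-1,p'),\dots,(1,p'),(0,p').
\]
\end{enumerate}
Then $|F|=O(sm)$, and $F$ is a union of disjoint paths whose ends are exactly the roots. Each pair of gates gives one path, which has one diagonal. Deleting this diagonal leaves two \emph{halves}, one for each gate.

\begin{lemma}\label{lem:labels}
For each $\alpha$ there are labels $\lambda_e\in\{-4,\dots,4\}$, $e\in F$, such that $f_\alpha:=\sum_{e\in F}g_{e,\lambda_e}$ satisfies $f_\alpha(y_\beta)=\viol(z)$ whenever $\beta$ agrees with $(\alpha,z)$.
\end{lemma}

\begin{proof}
Let $y=y_\beta$. On the edges in (i) we have
\[
y(r_{2j-1})-y(r_{2j})=\Pi_{2j}-\Pi_{2j-2},\qquad
y(r_{2j+1})-y(r_{2j})=\Pi_{2j+1}-\Pi_{2j-1},
\]
respectively. The first difference is determined by $L_1,\dots,L_{p-1}$ and the second by $U_{p+1},\dots,U_m$. So we can choose $\lambda_e$, depending only on $\alpha$, such that these edges contribute $0$.

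Consider the half belonging to gate $i$ of a vertex with position $p$ and state $(z_1,\dots,z_5)$. We claim that each vertex $a$ on it has $y(a)=z_i+y^0(a)$, where $y^0(a)\in[-2,1]$ depends only on $\alpha$. By \eqref{eq:agree}, the roots $r_{4p-3},\dots,r_{4p+1}$ have the values
\[
z_1-\Pi_{4p-4},\quad z_2,\quad z_3,\quad z_4,\quad z_5+\Pi_{4p+1}-\chi_v .
\]
A crossing with track $(i',j)$ has value $z_i+L_j(i')$ if $j<p$, and $z_i+U_j(i')$ if $j>p$. The exit has value $z_i$. Each further grid vertex has value $z_i$ plus a coordinate of an entry $L_j$ in the table of the other gate, with $j$ smaller than the position there. In every case the added term is determined by $\alpha$, which proves the claim.

Set $\lambda_e:=y^0(a)-y^0(a')$ for each edge $e=(a,a')$ in (ii) and (iii). Edges inside a half contribute $0$. A diagonal contributes the absolute difference of the bits of its two gates. This is $0$ for gates $2$ and $4$ of one vertex, so the total is $\viol(z)$.
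\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
It remains to show that $f_\alpha\ge1$ on $P$. The vertices of odd degree in $F$ are the roots. Hence each integer point $y\in P$ satisfies
\[
f_\alpha(y)\equiv w^\intercal y+\sum_{e\in F}\lambda_e=\sum_{e\in F}\lambda_e\pmod 2 .
\]
So the parity of $f_\alpha(y)$ does not depend on $y$. By Lemma~\ref{lem:labels}, applied to any agreeing $\beta$, it is odd. Since $f_\alpha(y)\ge0$, we get $f_\alpha(y)\ge1$.
\end{proof}

\section{Lower bound for the cographic case}\label{sec:lift}

We prove Proposition~\ref{prop:lift}. For $J\subseteq V(H)$, a \emph{$J$-junta} is a function on $Z$ that depends only on the states of the vertices in $J$.

\subsection{Juntas and the parity system}

The next lemma is the standard degree bound for parity systems on expanders, compare~\cite{Gri}. We include a proof of the form we need.

\begin{lemma}\label{lem:functional}
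There is a linear functional $\Lambda$ on $\mathbb{R}^Z$ such that $\Lambda(\viol-1)=-1$, and $\Lambda(g)\ge0$ for all nonnegative $J$-juntas $g$ with $|J|\le d$.
\end{lemma}

\begin{proof}
Let $|J|\le d$. Then $H-J$ has a component $C_J$ with more than $s/2$ vertices. Otherwise, summing the expansion bound over the components gives $\eta(s-|J|)\le3|J|$, and so $|J|\ge\eta s/4>d$.

For $u\in V(H)$, let $\Omega_u$ be the set of $x\in\{0,1\}^{E(H)}$ with $x(\delta(v))\equiv\chi_v\pmod2$ for all $v\ne u$. It is nonempty because $H$ is connected, and its elements violate the congruence at $u$. For $u\in C_J$, a uniform element of $\Omega_u$ defines a distribution $\nu_J$ on the states of $J$. Flipping the bits on a $u$--$u'$ path in $C_J$ maps $\Omega_u$ bijectively to $\Omega_{u'}$ and preserves these states. So $\nu_J$ does not depend on $u$. If $I\subseteq J$, then $C_J\subseteq C_I$, and hence $\nu_I$ is a marginal of $\nu_J$.

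Fix a base state for each vertex. For $I\subseteq V(H)$, consider the indicator functions that prescribe a non-base state for each vertex of $I$. Together these form a basis of $\mathbb{R}^Z$, and those with $I\subseteq J$ span the $J$-juntas. Define $\Lambda$ on such a function as its expectation under $\nu_I$ if $|I|\le d$, and as $0$ otherwise. On $J$-juntas with $|J|\le d$, the functional $\Lambda$ is then the expectation under $\nu_J$. This gives nonnegativity and $\Lambda(1)=1$. Under $\nu_{\{u,v\}}$, an edge $uv$ receives equal bits from both ends, so $\Lambda(\viol)=0$.
\end{proof}

\subsection{Decomposing a factor}

A \emph{random view} has a uniform position and uniform values. Put $\rho:=2|\Gamma|^2m^{-1/4}$ and $\omega:=e^{-\sqrt m/2}$. We assume $m$ is large enough that $\rho\le1$. The next proof is a two-sided version of the usual chain-rule argument for the augmented index problem.

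\begin{lemma}\label{lem:one}
Let $f\colon\Gamma^{2m}\to[0,1]$ have mean $\mu$. For a view $a$ with position $p$, and $\gamma\in\Gamma^2$, let $f_a(\gamma)$ be the mean of $f$ over the tables that have the values listed in $a$ and satisfy $(L_p,U_p)=\gamma$. For a random view $a$,
\[
\E_a\Big[\max_\gamma f_a(\gamma)-\min_\gamma f_a(\gamma)\Big]\le\rho(\mu+\omega).
\]
\end{lemma}

\begin{proof}
Assume $\mu>0$, and draw a table $(L,U)$ with probability proportional to $f$. Then $\Ent(L,U)\ge2m\ln|\Gamma|-\ln(1/\mu)$. Let
$\theta_p:=2\ln|\Gamma|-\Ent(L_p,U_p\mid L_{<p},U_{>p})$.
Conditioning does not increase entropy, so
\begin{align*}
\sum_p\Ent(L_p,U_p\mid L_{<p},U_{>p})
&\ge\sum_p\Ent(L_p\mid L_{<p},U)+\sum_p\Ent(U_p\mid U_{>p},L)\\
&=\Ent(L\mid U)+\Ent(U\mid L)\ \ge\ 2m\ln|\Gamma|-2\ln(1/\mu).
\end{align*}
Thus $\sum_p\theta_p\le2\ln(1/\mu)$.

Let $\bar f_a$ be the average of $f_a$ over $\Gamma^2$. Compare the law of $(L_{\le p},U_{\ge p})$ with the law obtained by replacing $(L_p,U_p)$ with an independent uniform element. Their relative entropy is $\theta_p$. Pinsker's inequality gives
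\[
\frac1{\mu|\Gamma|^2}\,\E_a\Big[\sum_\gamma|f_a(\gamma)-\bar f_a|\ \Big|\ a\text{ has position }p\Big]\le\sqrt{2\theta_p}.
\]
The sum over $\gamma$ is at least $\max f_a-\min f_a$. Averaging over $p$ and using concavity of the square root, we bound the expectation in the lemma by $2|\Gamma|^2m^{-1/2}\mu\sqrt{\ln(1/\mu)}$. If $\mu\ge\omega^2$, then $\sqrt{\ln(1/\mu)}\le m^{1/4}$. Otherwise $\mu\sqrt{\ln(1/\mu)}\le\sqrt\mu\le\omega$.
\end{proof}

\begin{lemma}\label{lem:decompose}
Let $B$ be a function of $\beta$ with values in $[0,1]$, and let $B_\alpha(z)$ be its mean over all $\beta$ that agree with $(\alpha,z)$. Then $B_\alpha=\sum_{J\subseteq V(H)}B_{\alpha,J}$, where $B_{\alpha,J}$ is a nonnegative $J$-junta and, for independent random views $\alpha$ and uniform $z\in Z$,
\[
\E_{\alpha,z}\,B_{\alpha,J}(z)\le\rho^{|J|}+s\omega .
\]
\end{lemma}

\begin{proof}
Process the vertices of $H$ in turn. For each set $J$ of processed vertices, we maintain a function $g_J$ with values in $[0,1]$. Its arguments are the views of the processed vertices, the states of the vertices in $J$, and the tables of the unprocessed vertices. Its mean, with uniform states and tables, will be at most $\rho^{|J|}+|J|\omega$. Initially $g_\varnothing=B$.

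To process $v$, consider each $J$ and fix all arguments of $g_J$ except the table of $v$. This gives a function $f$ as in Lemma~\ref{lem:one}. For a view $a$ and a state of $v$, let $\gamma^*\in\Gamma^2$ be the element prescribed by \eqref{eq:agree}. Define the new functions
\[
g'_J:=\min_{\gamma\in\Gamma^2}f_a(\gamma),\qquad
g'_{J\cup\{v\}}:=f_a(\gamma^*)-g'_J .
\]
Both take values in $[0,1]$, and the first does not depend on the state of $v$. We have $\E g'_J\le\E g_J$. Averaging Lemma~\ref{lem:one} over the fixed arguments gives $\E g'_{J\cup\{v\}}\le\rho(\E g_J+\omega)$. So the bound on the means is maintained.

The sum $g'_J+g'_{J\cup\{v\}}$ is the mean of $g_J$ over the agreeing tables of $v$. Hence the functions obtained at the end sum to $B_\alpha(z)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Write $S(\alpha,\beta)=\sum_{t=1}^rA_t(\alpha)B_t(\beta)$ with $r=\rk(S)$. Scale so that $\max B_t=1$, which gives $A_t\le\kappa$. Averaging over agreeing $\beta$ and applying Lemma~\ref{lem:decompose}, we get
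\[
\viol-1=\sum_t\sum_J A_t(\alpha)\,(B_t)_{\alpha,J}\qquad\text{for every }\alpha.
\]
Choose $C_H$ such that $|\Lambda(g)|\le C_H\,\E_z|g(z)|$ for all $g\in\mathbb{R}^Z$. Apply $\Lambda$ to both sides and take the expectation over $\alpha$. The left side gives $-1$, and the terms with $|J|\le d$ are nonnegative. Therefore
\[
1\le C_H\,\kappa\,r\,2^s\,(\rho^{d+1}+s\omega).
\]
For large $m$ we have $s\omega\le\rho^{d+1}$, and the proposition follows.
\end{proof}

\section{The graphic case}\label{sec:graphic}

The notation in this section is independent of Sections~\ref{sec:views}, \ref{sec:embed} and~\ref{sec:lift}.

\subsection{Routes}

We use the nonblocking network of Cantor~\cite{Can}. Let $T:=\{0,1\}^d$ be a set of $q=2^d$ \emph{terminals}, where $d\ge4$, and let $C:=4d+2$. The other vertices of the directed graph $(V,E)$ are the triples in $[C]\times\{0,\dots,2d\}\times\{0,1\}^d$, consisting of a copy, a level and a string.

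For distinct $i,j\in T$ there are $Cq$ \emph{routes} from $i$ to $j$, one for each copy and each $a\in\{0,1\}^d$. The route starts at $i$, visits the levels $0,\dots,2d$ of that copy in order, and ends at $j$. For $l\le d$, its string at level $l$ consists of the first $l$ bits of $a$ and the last $d-l$ bits of $i$. Its string at level $2d-l$ is defined in the same way from $a$ and $j$. Let $E$ be the set of arcs used by routes. Between two consecutive levels only one fixed bit can change, so $|E|=O(qd^2)$.

\begin{lemma}\label{lem:routes}
Consider vertex-disjoint routes that avoid two terminals $i\ne j$. At least half of the routes from $i$ to $j$ are disjoint from all of them.
\end{lemma}

\begin{proof}
Pick a uniform route from $i$ to $j$. At level $l\le d$, it visits a uniform vertex among the $C2^l$ vertices whose last $d-l$ bits are those of $i$. A given route can visit one of these only if its first terminal has the same last $d-l$ bits, so at most $2^l$ of them are occupied. A collision at this level thus has probability at most $1/C$. The other levels are symmetric, and $(2d+1)/C=1/2$.
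\end{proof}

\subsection{The integer program}

The variables are $x\in\{0,1\}^E$ and $u,v,z\in\{0,1\}^T$. Thus $n=|E|+3q$ and $q=\Omega(n/\log^2n)$. Write $\varphi_i:=x(\delta^{\rm out}(i))-x(\delta^{\rm in}(i))$. The constraints are
\begin{gather}
\varphi_i=0\quad(i\in V\setminus T),\qquad
0\le u_i-\varphi_i\le1,\quad0\le v_i-\varphi_i\le1\quad(i\in T),\label{eq:network}\\
\sum_{i\in T}(u_i-v_i-2z_i)=0.\label{eq:extra}
\end{gather}

\begin{lemma}\label{lem:bimodular}
The matrix of \eqref{eq:network} is a network matrix. With the row \eqref{eq:extra}, it is totally $2$-modular.
\end{lemma}

\begin{proof}
Form a tree directed away from a new vertex $o$. It has an arc $(o,i)$ for each $i\in V\setminus T$, and arcs $(o,i')$ and $(i',i)$ for each $i\in T$, where $i'$ is new. The non-tree arcs are $E$, a copy of $(o,i')$ for each $u_i$, a copy of $(i',i)$ for each $v_i$, and a loop for each $z_i$. The rows of the resulting network matrix are $-\varphi_i$, $u_i-\varphi_i$ and $v_i-\varphi_i$.

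The circuits in Lemma~\ref{lem:circuits} are the signed cycles of this graph. The arcs for $u_i,v_i,z_i$ have weights $1,-1,-2$, and all other arcs have weight $0$. So loops have weight $\pm2$, and cycles of length two have weight $0$ or $\pm1$. In a longer cycle, each weighted arc lies on a subpath $o,i',i$. There are at most two such subpaths, and each has weight $0$ or $\pm1$.
\end{proof}

Let $\alpha=(X,\sigma)$, where $X\subseteq V$ contains an odd number of terminals and $\sigma\in\{+,-\}^T$. Define $f_\alpha:=x(\delta(X))+\sum_{i\in T}g_i$, where $\delta(X)$ includes arcs in both directions and $g_i$ is as follows.
\[
\begin{array}{c|cc}
&\sigma_i=+&\sigma_i=-\\\hline
i\notin X&(u_i-\varphi_i)+(v_i-\varphi_i)&u_i+v_i\\
i\in X&(1-u_i)+(v_i-\varphi_i)&(1-u_i+\varphi_i)+v_i
\end{array}
\]
Consider an integer solution. Each $g_i$ lies in $\{0,1,2\}$. Modulo $2$, it equals $u_i+v_i$ if $i\notin X$, and $u_i+v_i+\varphi_i+1$ if $i\in X$. Moreover, $x(\delta(X))\equiv\sum_{i\in X\cap T}\varphi_i$, and $\sum_i(u_i+v_i)$ is even by \eqref{eq:extra}. Hence $f_\alpha$ is odd, and $1\le f_\alpha\le n$ holds on $P$.

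\begin{proposition}\label{prop:graphic}
Let $\varepsilon:=1/400$. The matrix $S(\alpha,\beta):=f_\alpha(\beta)-1+\varepsilon$, where $\beta$ ranges over the integer solutions, has nonnegative rank $2^{\Omega(q)}$.
\end{proposition}

\subsection{Five moves without slack}

We use only solutions that send one unit of flow along some vertex-disjoint routes. The first terminal of such a route has $(\varphi_i,u_i,v_i)=(1,1,1)$, and the last has $(-1,0,0)$. Every other terminal is \emph{idle} and has $(0,\lambda,0)$ for a \emph{label} $\lambda\in\{0,1\}$. The number of labels $1$ is even, and $z$ is chosen by a fixed rule so that \eqref{eq:extra} holds.

A first terminal with sign $+$ has $g_i=0$, as does a last terminal with sign $-$. This holds whether or not $i\in X$. An idle terminal has $g_i=\lambda$ if $i\notin X$ and $g_i=1-\lambda$ if $i\in X$, for either sign.

A route $R$ from $i$ to $j$ has six \emph{phases}, each specifying $\alpha$ and $\beta$ on $R$.
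\[
\begin{array}{c|cc|c}
\text{phase}&(\sigma_i,\sigma_j)&X\cap V(R)&\beta\\\hline
0&(+,+)&\varnothing&\text{no flow, labels }0,0\\
1&(+,-)&\varnothing&\text{no flow, labels }0,0\\
2&(+,-)&\varnothing&\text{flow along }R\\
3&(+,-)&V(R)&\text{flow along }R\\
4&(+,-)&V(R)&\text{no flow, labels }1,1\\
5&(+,+)&\{i,j\}&\text{no flow, labels }1,1
\end{array}
\]
In every phase, $R$ contributes $0$ to $f_\alpha(\beta)$, an even number of terminals to $X$, and an even number of labels $1$. \emph{Move} $h\in[5]$ leads from phase $h-1$ to phase $h$. Odd moves change only $\alpha$, and even moves change only $\beta$. Phases $0$ and $5$ depend only on the ends of $R$.

Let $m:=\lfloor(q-5)/10\rfloor$. A \emph{template} consists of distinct terminals $s_1,\dots,s_5$ and vertex-disjoint routes $R_{h,k}$, for $h\in[5]$ and $k\in[m]$, that avoid them. Templates exist by Lemma~\ref{lem:routes}. Given a template, put each $R_{h,k}$ in phase $h-1$ or $h$ according to an independent fair coin. Unless specified otherwise, all remaining vertices are outside $X$, signs are $+$, arcs have no flow, and labels are $0$.

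For sets $I,J\subseteq[5]$ of even size, define the random $\alpha_I$ by adding to $X$ the terminals $s_i$ with $i\notin I$. Define the random $\beta_J$ by giving label $1$ to the terminals $s_j$ with $j\in J$. If $I$ and $J$ are disjoint, then $f_{\alpha_I}(\beta_J)=5-|I|-|J|$. Note that $\alpha_I$ depends only on the coins with odd $h$, and $\beta_J$ only on those with even $h$.

Fix a nonnegative factorization $S(\alpha,\beta)=\sum_{t=1}^rA_t(\alpha)B_t(\beta)$. Put $a_t(I):=\E A_t(\alpha_I)$ and $b_t(J):=\E B_t(\beta_J)$, where the expectation is over the coins. Below, $e$ and $e'$ denote two-element subsets of $[5]$. By independence,
\begin{equation}\label{eq:three}
\sum_ta_t(\varnothing)b_t(\varnothing)=4+\varepsilon,\quad
\sum_ta_t(e)b_t(\varnothing)=2+\varepsilon,\quad
\sum_ta_t(e)b_t(e')=\varepsilon\ \text{ if }e\cap e'=\varnothing.
\end{equation}

For each $e=\{i,j\}$ with $i<j$, choose a route $R_e$ from $s_i$ to $s_j$ that is disjoint from all $R_{h,k}$. Different routes $R_e$ may intersect, since we use them one at a time. Put $R_e$ in phase $h$, and put the three terminals $s_l$ with $l\notin e$ in $X$, with label $0$. Let $p_t(e,h)$ be the expectation of $A_t(\alpha)B_t(\beta)$ over the coins. Again this is the product of the two expectations, and
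\[
p_t(e,0)=a_t(e)b_t(\varnothing),\qquad p_t(e,5)=a_t(\varnothing)b_t(e).
\]
We estimate $D(e,h):=\sum_t|p_t(e,h)-p_t(e,h-1)|$ in two ways.

\begin{lemma}\label{lem:large}
For every template and every choice of the routes $R_e$, we have $\sum_e\sum_{h=1}^5D(e,h)\ge1/10$.
\end{lemma}

\begin{proof}
Fix $t$ and omit it from the notation. Let $\delta_e:=\sum_{h=1}^5|p(e,h)-p(e,h-1)|$, and call $e$ \emph{stable} if $p(e,0)>11\delta_e$.

Suppose $e$ is stable. Then $p(e,h)>10\delta_e$ for all $h$. The ratio $p(e,h)/p(e,h-1)$ and its reciprocal are both at least $1-|p(e,h)-p(e,h-1)|/\min_l p(e,l)$. Hence the product of these ratios over any set of moves lies in $[9/10,10/9]$. The product over the odd moves is $a(\varnothing)/a(e)$, and the product over the even moves is $b(e)/b(\varnothing)$.

We claim that
\[
\sum_ea(e)b(\varnothing)\le\frac{40}9\,a(\varnothing)b(\varnothing)
+14\sum_{e\cap e'=\varnothing}a(e)b(e')+11\sum_e\delta_e ,
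\]
where the middle sum is over the $30$ ordered choices of $e,e'$. The last term covers the unstable pairs. Each stable pair contributes at most $\frac{10}9a(\varnothing)b(\varnothing)$ to the left side, so the first term suffices if there are at most four of them. Among any five pairs in $[5]$, two are disjoint. If $e,e'$ are disjoint and stable, the stable pairs together contribute at most $10(10/9)^3a(e)b(e')\le14\,a(e)b(e')$. This proves the claim.

Summing over $t$ and using \eqref{eq:three} gives
\[
10(2+\varepsilon)\le\tfrac{40}9(4+\varepsilon)+420\varepsilon+11\sum_{e,h}D(e,h).
\]
Thus $11\sum_{e,h}D(e,h)\ge\frac{20}9-\frac{420}{400}>\frac{11}{10}$.
\end{proof}

\begin{lemma}\label{lem:small}
Choose the template uniformly, and then each $R_e$ uniformly among the admissible routes. Then $\E D(e,h)\le12\sqrt{(\ln r)/(m+1)}$ for all $e$ and all $h\in[5]$.
\end{lemma}

\begin{proof}
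Fix $e$ and $h$. An outcome consists of a template and a route $R_e$. By Lemma~\ref{lem:routes}, the probabilities of any two outcomes differ by a factor of at most $2$. Permuting the $m+1$ routes $R_{h,1},\dots,R_{h,m},R_e$ gives another outcome, in which the two terminals indexed by $e$ are the ends of the new $R_e$. Condition on the orbit under these permutations, and name the routes $Q_0,\dots,Q_m$. Each $Q_k$ equals $R_e$ with conditional probability at most $2/(m+1)$.

Put each $Q_k$ in phase $h-1+\xi_k$, where the $\xi_k$ are independent fair bits. Treat the other routes and the three terminals $s_l$ with $l\notin e$ as in the definition of $p_t(e,h)$. This experiment depends only on the orbit, and it always gives $S(\alpha,\beta)=2+\varepsilon$. So we can draw an index $\tau\in[r]$ that equals $t$ with probability $A_t(\alpha)B_t(\beta)/(2+\varepsilon)$. Let $I_k$ be the mutual information of $\tau$ and $\xi_k$. As the bits are independent, $\sum_kI_k\le\Ent(\tau)\le\ln r$.

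If $R_e=Q_k$, then
\[
D(e,h)=(2+\varepsilon)\sum_t\big|\Pr[\tau=t\mid\xi_k=1]-\Pr[\tau=t\mid\xi_k=0]\big|.
\]
The sum is twice the $\ell_1$-distance between the law of $(\tau,\xi_k)$ and the product of its marginals. By Pinsker's inequality, $D(e,h)\le2(2+\varepsilon)\sqrt{2I_k}\le6\sqrt{I_k}$. The conditional expectation of $D(e,h)$ is therefore at most $\frac{12}{m+1}\sum_k\sqrt{I_k}$. The Cauchy--Schwarz inequality gives the stated bound.
\end{proof}

\subsection{Proofs of the main statements}

\begin{proof}[Proof of Proposition~\ref{prop:graphic}]
There are $50$ choices of $(e,h)$. By Lemmas~\ref{lem:large} and~\ref{lem:small}, we have $1/10\le600\sqrt{(\ln r)/(m+1)}$. Hence $\ln r=\Omega(m)=\Omega(q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphic}]
The matrix has the required form by Lemma~\ref{lem:bimodular}. Proposition~\ref{prop:graphic} and Lemma~\ref{lem:yan} give $\xc(P)\ge2^{\Omega(q)}=2^{\Omega(n/\log^2n)}$.
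\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixed}]
We use the following case of~\cite[Theorem~4]{CWZ}. Suppose $P$ has a mixed-integer formulation with $r$ inequalities and $k$ integer variables, and let $\delta\in(0,1]$. Then some polyhedron $K\supseteq P$ with $\xc(K)\le r(1+k/\delta)^{O(k)}$ has relative distance at most $\delta$ from $P$. This means that a linear function with values in $[a,b]$ on $P$ has values in $[a-\delta(b-a),b+\delta(b-a)]$ on $K$.

Take $\delta=\varepsilon/n$. Since $1\le f_\alpha\le n$ on $P$, we have $f_\alpha\ge1-\varepsilon$ on $K$. Proposition~\ref{prop:graphic} and Lemma~\ref{lem:yan} give $\xc(K)\ge2^{\Omega(q)}$. We may assume $k\le n$, and then $\log r+O(k\log n)\ge\Omega(n/\log^2n)$. The corollary follows for a small enough $c$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proximity theorem of~\cite{AFJ} applies to both of our families. For each objective, some optimal solution is a bounded number of circuits away from a rounded optimum of the relaxation. Our results show that these local descriptions cannot be assembled cheaply into a global one. In particular, by the union theorem of Balas~\cite{Bal}, the polytopes of Theorem~\ref{thm:graphic} are not convex hulls of polynomially many polytopes of polynomial extension complexity. So the graphic case cannot be solved by a polynomial list of small linear programs chosen before the objective is known.

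Three questions remain. First, do the integer hulls in the cographic case have polynomial extension complexity for each fixed $\Delta$? We prove no upper bound. For one extra row and bounded right-hand sides, a bound of $n^{O(\Delta)}$ would match Theorem~\ref{thm:cographic}. Second, can the factor $\log^2n$ in Theorem~\ref{thm:graphic} be removed? It comes entirely from the size of the routing network. Third, does a superpolynomial bound hold for the red-blue perfect matching instances with bounded subdeterminants discussed in~\cite{AFJ}? Our solutions send many units of flow through the vertex $o$, so they do not directly give perfect matchings.

\end{document}
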